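\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Hel}{\mathrm{Hel}}

\title{The Price of Model Order Selection in\\ Contextual Bandits with Graphical Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which graphical models, used as priors over policies, let a contextual bandit algorithm explore and select the model order at the same time. Consider all priors on a given graph, with short hidden labels allowed at the vertices. Up to logarithmic factors, regret $\sqrt{KT(KL(\rho\|\mu)+x)}$ against all posteriors $\rho$ is attainable for all these priors if and only if $x$ is at least the treewidth of the graph. For a class that includes all bounded-degree graphs we also find the optimal multiplicative price of adaptation. It is $n^{1/10}$ for a square grid on $n$ states, $k^{1/4}$ for a long Markov chain of order $k$, and $n^{1/6}$ for unrestricted priors.
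\end{abstract}

\section{Introduction}

A learner with bandit feedback must decide how much to explore, and the right amount depends on the complexity of a good policy, which is unknown. Consider a retailer that shows one offer to each customer and knows the customer's district. Perhaps one offer is best everywhere, or perhaps the best offer changes across the map in an intricate way. The exploration needed in the second case is wasteful in the first. The retailer could look for complexity cheaply by experimenting in a few small regions. This works only if a pattern that is useful on the whole map can be recognized on a part of it. The cost of model order selection should therefore depend on how decisions in different states are tied together. In this paper we quantify that dependence.

PAC-Bayesian analysis \citep{McA98} measures the complexity of a distribution $\rho$ over policies by its divergence $KL(\rho\|\mu)$ from a prior $\mu$. \citet{SCL+11} proposed it as a common framework for the exploration-exploitation and model order selection trade-offs. With $K$ actions and $T$ rounds, the regret against a finite policy class $\Pi$ is $O(\sqrt{KT\ln|\Pi|})$ \citep{ACFS02,BLL+11}. Seldin et al.\ expected that $\ln|\Pi|$ could be replaced by $KL(\rho\|\mu)$. They singled out tree-shaped graphical models, on which the divergence splits into local terms, as a promising case. Bounds of order $T^{2/3}$ involving the mutual information between states and actions followed in \citet{SAL+11}.

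For arbitrary priors the expectation turned out to be false. Answering a question of \citet{FKL20}, \citet{MZ21} showed that optimal regret against simple and complex policy classes cannot be achieved together, even with i.i.d.\ data. On the positive side, \citet{Zha26} recently obtained regret $\tilde O(\sqrt{(S+1)KT})$ against action sequences with $S$ switches, for all $S$ at once, when the adversary is oblivious. This corresponds to one particular Markov chain prior on a path. The two results leave open which structures make adaptation possible, and what it costs for the others.

We answer the first question for every graph: adaptation is free, up to logarithmic factors, exactly when the treewidth is polylogarithmic. More precisely, the treewidth is the term that must be added to $KL(\rho\|\mu)$. If one pays with a factor in front of the bound instead, treewidth no longer determines the answer. The optimal factor lies between its sixth and fourth roots, and both ends occur. We identify this factor for every graph whose neighborhoods are covered by a bounded number of cliques. It is governed by two parameters of a recursive partition of the graph.

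Our algorithm builds on the design of \citet{Zha26}. A cautious main learner is accompanied by randomly chosen faster local learners that follow it by default, and its learning rate doubles when their observed gains can pay for the increase. We carry this design from time intervals to an arbitrary graphical prior. The step that makes this possible is an inequality bounding the sum of local divergences by the global divergence plus the sizes of the boundaries.

The main difficulty is the converse, because the graph is given and the hard instance has to be built on it. We prove that a graph without a good recursive partition contains a large set of states that is well connected to a small set of sources. Random local linear constraints, in the spirit of \citet{Gal63} and \citet{HMK+06}, then define a prior of low entropy whose policies look uniformly random on every small subset of these states. As in \citet{MZ21}, the learner must choose between a safe action and a costly search for a hidden good policy. Converses for arbitrary graphs are known for the computational cost of inference and constraint satisfaction, under complexity assumptions \citep{CSH08,Mar10}. Ours is statistical and unconditional.

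Section~\ref{sec:main} states the results and Section~\ref{sec:dis} discusses their scope. The proofs are in the appendix.

\section{Main Results}
\label{sec:main}

We first give a regret bound for any graphical prior. We then show when it is optimal and evaluate it for several standard models.

\subsection{A PAC-Bayesian Regret Bound for Graphical Priors}

Let $G$ be an undirected graph on a set $V$ of $n$ states and let ${\cal A}=\{0,\dots,K-1\}$ be the set of actions. A \emph{hypothesis} $h\in\Sigma^V$ gives each vertex a label from a set $\Sigma$ of size at most $q$. In state $v$ it plays $\alpha_v(h_v)$, where $\alpha_v:\Sigma\to{\cal A}$ is a known map. A label may be just an action, or it may also hold hidden variables. A prior $\mu$ on $\Sigma^V$ is \emph{graphical} if it is proportional to a product of nonnegative functions, each depending on the labels of one clique of $G$. We call $(\Sigma,\alpha,\mu)$ a \emph{model on $G$}. Under a graphical prior, two sets of labels are independent given the labels of any vertex set that separates them \citep[Proposition 3.8]{Lau96}.

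In round $t=1,\dots,T$ the learner sees a state $s_t\in V$, plays $A_t\in{\cal A}$, and observes only the entry $\ell_t(A_t)$ of a loss vector $\ell_t\in[0,1]^K$. It knows the model and $T$. For a distribution $\rho$ over hypotheses define
\[
\ell_t(\rho)=\E_{\rho(h)}\big[\ell_t(\alpha_{s_t}(h_{s_t}))\big],
\qquad
\Reg(\rho)=\sum_{t=1}^T\big(\ell_t(A_t)-\ell_t(\rho)\big).
\]
We assume $n,K,T,q\ge2$. The symbols $\tilde O$ and $\tilde\Theta$ hide factors polynomial in $\ln(nKT/\delta)$, with $\delta=1/T$ when no confidence level is mentioned.

For $U\subseteq V$ let $\vc(U)$ be the least number of vertices, taken from either side, that cover all edges between $U$ and $V\setminus U$. The \emph{boundary size} of $U$ is $b(U)=1+\vc(U)$. A \emph{hierarchy} is a rooted tree whose leaves are the vertices of $G$. The set of leaves below a node is its \emph{cell}. We speak of a \emph{$(\beta,w)$-hierarchy} if every cell $U$ satisfies
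\[
b(U)\le\beta
\qquad\text{and}\qquad
\sum_{U'\text{ child of }U}b(U')\le w .
\]

\begin{theorem}
\label{thm:upper}
Let $G$ have a $(\beta,w)$-hierarchy with $\beta\le w$. For every model on $G$, every $\eta\ge1/\sqrt{KT}$ and every $\delta\in(0,1)$ there is an algorithm with the following guarantee. For any sequence of states and losses fixed in advance, with probability at least $1-\delta$, for all $\rho$ simultaneously,
\begin{equation}
\label{eq:upper}
\Reg(\rho)\le\tilde O\left(\eta KT+\frac{\min\{KL(\rho\|\mu),\ \beta\ln(nq)\}}{\eta}+\sqrt{\frac w\beta\,KT\,KL(\rho\|\mu)}\right).
\end{equation}
\end{theorem}

Exponential weights with learning rate $\eta$ give $\eta KT+KL(\rho\|\mu)/\eta$, and no single rate suits all $\rho$. In \eqref{eq:upper} the linear growth in the divergence stops at the scale of one boundary.

\subsection{Characterization of the Attainable Bounds}

Fix $K$, $T$ and $q$, and let $\Lambda,x\ge1$. The pair $(\Lambda,x)$ is \emph{attainable on $G$} if for every model on $G$ some algorithm guarantees
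\begin{equation}
\label{eq:attain}
\E[\Reg(\rho)]\le\Lambda\sqrt{KT\big(KL(\rho\|\mu)+x\big)}
\end{equation}
for all $\rho$ and all environments in which the pairs $(s_t,\ell_t)$ are i.i.d.

Let $D\ge1$ be an integer such that the neighborhood of every vertex is a union of at most $D$ cliques. The maximum degree is one admissible value. Dense graphs can also have small $D$: for the complete graph $D=1$.

\begin{theorem}
\label{thm:char}
There is an absolute constant $C_0$ for which the following holds.
\begin{enumerate}
\item[(i)] If $G$ has a $(\Lambda^4x,\Lambda^6x)$-hierarchy, then $(\tilde O(\Lambda\sqrt{\ln q}),x)$ is attainable on $G$.
\item[(ii)] Let $T\ge3Kn\ln T$ and $\ln q\ge C_0D^2\ln^2T$. If $(\Lambda,x)$ is attainable on $G$, then $G$ has a $(\psi\Lambda^4x,\psi\Lambda^6x)$-hierarchy with $\psi=(D\ln T)^{O(1)}$.
\end{enumerate}
\end{theorem}

The exponents have a simple origin. Ignore logarithms, and suppose that policies of complexity $r$ are spread over $N$ states and look uniformly random on any $r$ of them. We show that a learner either pays $r\sqrt{KT/N}$ to test whether one of these policies is good, or risks regret $\sqrt{KTN}$ against it. These two quantities match the allowances $\Lambda\sqrt{KTx}$ and $\Lambda\sqrt{KTr}$ in \eqref{eq:attain} when $r=\Lambda^4x$ and $N=\Lambda^6x$.

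The next theorem places no restriction on the graph. We write $\tw(G)$ for the treewidth.

\begin{theorem}
\label{thm:tw}
Let $G$ be any graph.
\begin{enumerate}
\item[(i)] If $\Lambda^4x\ge1+\tw(G)$, then $(\tilde O(\Lambda\sqrt{\ln q}),x)$ is attainable on $G$.
\item[(ii)] Let $T\ge3Kn\ln T$ and $\ln q\ge9C_0\ln^2T$. If $(\Lambda,x)$ is attainable on $G$, then $\Lambda^6x\ge\tw(G)/(\ln T)^{O(1)}$.
\end{enumerate}
\end{theorem}

Thus, with labels of polylogarithmic length, every graph admits the bound
\[
\tilde O\Big(\sqrt{KT\big(KL(\rho\|\mu)+1+\tw(G)\big)}\Big),
\]
and on no graph can the treewidth term be reduced by more than logarithmic factors. The upper bounds hold against oblivious adversaries and the lower bounds use i.i.d.\ data, so the answer is the same in both settings.

\subsection{Application to Trees, Chains and Grids}

Define the \emph{price} of $G$ as the infimum of $\Lambda$ such that $(\Lambda,1)$ is attainable.

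\begin{corollary}
\label{cor:price}
Let $T$ and $q$ satisfy the conditions of Theorem~\ref{thm:char}(ii), with $\ln q=(\ln T)^{O(1)}$.
\begin{enumerate}
\item[(a)] For Markov chains of order $1\le k<n$, that is, for the graph on $\{1,\dots,n\}$ joining vertices at distance at most $k$, the price is $\tilde\Theta(\min\{k^{1/4},n^{1/6}\})$. In particular it is $\tilde\Theta(n^{1/6})$ for unrestricted priors.
\item[(b)] For the cubic grid with $n$ vertices in a fixed dimension $d\ge2$, the price is $\tilde\Theta\big(n^{(d-1)/(6d-2)}\big)$.
\end{enumerate}
\end{corollary}

A clique, a square grid and a long chain of the same treewidth $k$ therefore have three different prices: $k^{1/6}$, $k^{1/5}$ and $k^{1/4}$.

At the other extreme, trees have treewidth one. On a path with $s_t=t$, Theorem~\ref{thm:upper} recovers the bound of \citet{Zha26} up to logarithmic factors. On a star it gives a mutual information bound, through a prior of the kind used by \citet{ST10} and \citet{SAL+11}. Let the $N\ge2$ leaves be the states that occur. The center holds a uniformly random vector $m\in\{1,\dots,N\}^K$, and the leaves draw their actions independently with probabilities proportional to $m$. Take a randomized policy with action marginal $\bar\rho$ and mutual information $I(S;A)$ under a uniform state. Fixing the center at $m_a=\max\{1,\lceil N\bar\rho(a)\rceil\}$ represents it with divergence at most $N\,I(S;A)+K\ln(eN)$. With $\eta=1/\sqrt T$ the regret is $\tilde O\big(\sqrt{KT(N\,I(S;A)+K)}\big)$ for all such policies at once.

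\section{Discussion}
\label{sec:dis}

\citet{SCL+11} regarded the decomposition of the divergence along a tree as a useful tool. Theorem~\ref{thm:tw} shows that, among conditions on the graph of the prior, being close to a tree is also necessary for the bound they hoped for. Theorem~\ref{thm:char} says what remains possible on other graphs.

Our statements concern the worst prior on a graph, and a particular prior on a graph of large treewidth may be easy. The hard priors use hidden labels of polylogarithmic length. We do not know whether the same prices hold when labels are actions only. When $D$ is large, Theorem~\ref{thm:tw} determines the additive term but only places the price between $\tw(G)^{1/6}$ and $\tw(G)^{1/4}$. Whether Theorem~\ref{thm:char}(ii) holds without dependence on $D$ is open.

We have not optimized the logarithmic factors, and we make no claim of computational efficiency, since the algorithm computes posterior marginals. The restriction to oblivious sequences cannot be dropped: against an adaptive adversary adaptation already fails on a path \citep{MZ21}.

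\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

We need four lemmas. The first makes the hierarchy shallow, by a centroid argument familiar from tree decompositions \citep{Bod88}.

\begin{lemma}
\label{lem:depth}
If $G$ has a $(\beta,w)$-hierarchy with $\beta\le w$, then it has a $(2\beta,4w)$-hierarchy of depth $H\le2\lceil\log_2n\rceil$.
\end{lemma}

\begin{proof}
A \emph{piece} is a set $U\setminus U'$, where $U$ is a cell and the \emph{hole} $U'$ is empty or a descendant of $U$. Its boundary size is at most $b(U)+b(U')\le2\beta$. Starting from $V$, we split every piece that has at least two elements. Let $C$ be the lowest node in the subtree of $U$ with $U'\subseteq C$ and $|C\setminus U'|>|U\setminus U'|/2$. It is not a leaf. The new pieces are $U\setminus C$ and the sets $C'\setminus U'$ for the children $C'$ of $C$, with empty sets discarded. At most one child meets $U'$, so their boundary sizes sum to at most $2\beta+w+\beta\le4w$.

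If the old piece has no hole, every new piece has at most half its size. Otherwise every new piece has at most half its size or has no hole. Hence two consecutive splits halve the size.
\end{proof}

From now on cells refer to this shallow hierarchy. Cells of equal depth are disjoint. We enlarge the prior by allowing labels to be pinned:
\[
\bar\mu\ \propto\ \sum_{P\subseteq V}\ \sum_{z:\ \mu(h_P=z)>0}(nq)^{-|P|}\,\mu(\,\cdot\mid h_P=z).
\]
The weights sum to at most $(1+1/n)^n\le e$, so
\begin{equation}
\label{eq:pin}
\bar\mu\ge e^{-1}(nq)^{-|P|}\,\mu(\,\cdot\mid h_P=z).
\end{equation}
Fix $\rho$ with $KL=KL(\rho\|\mu)<\infty$. Put $\lambda=2\ln(nq)$, and let $\kappa(U)=KL(\rho_U\|\bar\mu_U)$ be the divergence between the marginals on $U$. Taking $P=\emptyset$ and $P=\{v\}$ in \eqref{eq:pin} gives $\kappa(V)\le KL+1$ and $\kappa(\{v\})\le2\lambda$.

\begin{lemma}
\label{lem:local}
For disjoint sets $U_1,\dots,U_m$ we have $\sum_i\kappa(U_i)\le KL+\lambda\sum_ib(U_i)$.
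\end{lemma}

\begin{proof}
Let $S_i$ be a minimum cover of the edges leaving $U_i$. Put $S=\bigcup_iS_i$, $J_i=U_i\setminus S$ and $P_i=S_i\cup(S\cap U_i)$. Then $\sum_i|P_i|\le2\sum_i\vc(U_i)$. All neighbors of $J_i$ lie in $J_i\cup P_i$, so
\[
\mu(h_{J_i}\mid h_S,h_{J_1},\dots,h_{J_{i-1}})=\mu(h_{J_i}\mid h_{P_i}).
\]
The chain rule in the order $S,J_1,J_2,\dots$ and convexity of the divergence give $\sum_id_i\le KL$, where
\[
d_i=\E_{\rho(h)}\ln\frac{\rho(h_{J_i}\mid h_{P_i})}{\mu(h_{J_i}\mid h_{P_i})}.
\]
Since $U_i\subseteq J_i\cup P_i$, inequality \eqref{eq:pin} gives $\kappa(U_i)\le\kappa(J_i\cup P_i)\le1+|P_i|\ln(nq)+d_i$. Sum over $i$.
\end{proof}

\begin{lemma}
\label{lem:partition}
Put $c(U)=\kappa(U)+\ln(n+1)$. If $\kappa(V)>4\lambda\beta$, then $KL\ge2\lambda\beta$, and $V$ has a partition ${\cal P}$ into non-root cells such that
\[
\max_{U\in{\cal P}}c(U)\le c_{\max}:=5\lambda\beta,
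\qquad
\sum_{U\in{\cal P}}c(U)\le\Phi:=5H\frac w\beta KL .
\]
\end{lemma}

\begin{proof}
Call a cell heavy if $\kappa(U)>4\lambda\beta$. By Lemma~\ref{lem:local} there are at most $KL/(2\lambda\beta)$ heavy cells at each depth. The root is heavy, which gives the first claim. No leaf is heavy. Let ${\cal P}$ consist of the first non-heavy cell on each path from the root. Its members are children of heavy cells, so $\sum_{\cal P}b(U)\le4wH\cdot KL/(2\lambda\beta)$. Since $\ln(n+1)\le\lambda$, each member has $c(U)\le5\lambda\beta$, and Lemma~\ref{lem:local} gives $\sum_{\cal P}c(U)\le KL+2\lambda\sum_{\cal P}b(U)\le\Phi$.
\end{proof}

The algorithm runs $M$ learners. In each round every learner proposes a distribution over actions. One learner is selected uniformly at random, $A_t$ is drawn from its proposal, and only that learner sees the loss.

Each learner uses exponential weights with implicit exploration \citep{Neu15}. It has a rate $\gamma>0$, a prior $\nu$ on finitely many experts, and a predictable set of \emph{active} rounds. In an active round expert $e$ gives predictable advice $\xi_t(e)$, a distribution over actions. The learner proposes the average $p_t$ of the advice under weights proportional to $\nu(e)\exp(-\gamma\hat S_{t-1}(e))$, where
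\[
\hat S_t(e)=\sum_{\text{active }\tau\le t}\langle\xi_\tau(e),\hat\ell_\tau\rangle,
\qquad
\hat\ell_\tau(a)=\frac{\ell_\tau(a)\,\mathbf 1\{\text{selected at }\tau,\ A_\tau=a\}}{p_\tau(a)/M+\gamma}.
\]
Define $S_t(e)$ in the same way with $\ell_\tau$ in place of $\hat\ell_\tau$. Let $n_t$ be the number of active rounds up to $t$.

\begin{lemma}
\label{lem:ix}
For $L>0$, with probability at least $1-2e^{-L}$, for all $t$ and all distributions $\sigma$ over experts,
\[
\sum_{\text{\rm active }\tau\le t}\langle p_\tau,\ell_\tau\rangle-\E_{\sigma}[S_t]\le\frac{2(KL(\sigma\|\nu)+L)}{\gamma}+2\gamma KMn_t .
\]
\end{lemma}

\begin{proof}
Fix an active round and an action $a$, and let $o=p_t(a)/M$ be the probability that the learner observes $\ell_t(a)$. When it does, $\gamma\hat\ell_t(a)\le\ln(1+\gamma\ell_t(a)/o)$, because $y/(1+y)\le\ln(1+y)$. Using also $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we get, conditionally on the past,
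\[
\E\,e^{\gamma\hat\ell_t(a)}\le1+\gamma\ell_t(a),
\qquad
\E\,e^{-\gamma\hat\ell_t(a)}\le1-\gamma\ell_t(a)+\frac{2\gamma^2}{o+\gamma}.
\]
By Jensen's inequality $e^{\pm\gamma\langle\xi,\hat\ell_t\rangle}\le\sum_a\xi(a)e^{\pm\gamma\hat\ell_t(a)}$. Hence
\[
\E_\nu\exp\big(\gamma(\hat S_t-S_t)\big)
\qquad\text{and}\qquad
\E_\nu\exp\Big(\gamma\sum_{\text{active }\tau\le t}\langle p_\tau,\ell_\tau\rangle-\gamma\hat S_t-2\gamma^2KMn_t\Big)
\]
are nonnegative supermartingales starting at one. By Ville's inequality each stays below $e^L$ except with probability $e^{-L}$. Apply the change of measure inequality $\E_\sigma\phi\le KL(\sigma\|\nu)+\ln\E_\nu e^\phi$ to both exponents and add the results.
\end{proof}

\paragraph{The algorithm.}
Let $M=1+H(1+\lfloor\log_2T\rfloor)$ and $L=\ln(6MT^2/\delta)$. Play proceeds in phases. The first phase has rate $\gamma=\eta$, and each later phase doubles it. At the start of a phase the following learners are created afresh.
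\begin{itemize}
\item The \emph{main learner} has the hypotheses as experts, prior $\bar\mu$ and rate $\gamma$. It is always active. Its proposal is $p_t^0$.
\item For each depth $1\le j\le H$ and each $0\le i\le\lfloor\log_2T\rfloor$ there is a \emph{probe} with rate $2^i\gamma$. It samples every cell of depth $j$ independently with probability $2^{-i}$. It is active during the first $\lfloor2^{-i}T\rfloor$ visits of the phase to each sampled cell, and otherwise proposes $p^0_t$. An expert of the probe specifies, for each sampled cell $U$, either a labeling of $U$ to play or the instruction to follow $p_t^0$. Under its prior the cells are independent. A cell follows with probability $n/(n+1)$, and otherwise draws its labeling from $\bar\mu_U$.
\end{itemize}
Put $W=10ML\gamma KT$. The phase is \emph{completed} after the first round $t$ in which
\[
\hat\Gamma_t:=\sum_{\tau}\big(M\,\mathbf 1\{\text{main learner selected at }\tau\}-1\big)\,\ell_\tau(A_\tau)\ge9W .
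\]
Here and below, sums over $\tau$ run from the start of the phase to $t$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It suffices to treat one fixed $\rho$. Indeed, the minimizer of $\sum_t\ell_t(\rho)$ plus the claimed bound does not depend on the randomness of the algorithm, and the bound for this minimizer implies the bound for all $\rho$.

We use the following Chernoff bounds. If $Y$ is a sum of independent variables with values in $[0,y]$, then each of the events
\begin{equation}
\label{eq:chernoff}
Y>2\E Y+yL,\qquad Y<\tfrac12\E Y-yL
\end{equation}
has probability at most $e^{-L}$.

\emph{Step 1: estimates within a phase.}
Condition on the history before the phase. For the analysis, let the phase continue until round $T$ regardless of the stopping rule. Let $p^m_\tau$ be the proposal of learner $m$ and $T_t(U)$ the number of visits to $U$ in the phase up to $t$. Define
\[
R_t(U)=\sum_{\tau:\,s_\tau\in U}\big(\langle p_\tau^0,\ell_\tau\rangle-\ell_\tau(\rho)\big),
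\qquad
\Gamma^m_t=\sum_\tau\langle p_\tau^0-p_\tau^m,\ell_\tau\rangle,
\qquad
\Gamma_t=\frac1M\sum_m\Gamma_t^m ,
\]
and $R_t=R_t(V)$. If each $\ell_\tau(A_\tau)$ is replaced by its conditional mean, the regret of the phase is $R_t-\Gamma_t$.

Note that $1/\gamma\le\gamma KT$ and $\sqrt T\le\gamma KT$. Except with probability $(3M+2)e^{-L}$, three things hold. Lemma~\ref{lem:ix} applies to all learners. Every probe $(j,i)$ has at most $3L2^{-i}T$ active rounds, by \eqref{eq:chernoff}. Finally $|\hat\Gamma_t-\Gamma_t|\le M\sqrt{TL/2}$ for all $t$, by the maximal Hoeffding--Azuma inequality. Consequently
\begin{equation}
\label{eq:main}
|\hat\Gamma_t-\Gamma_t|\le W,\qquad R_t\le\frac{2\kappa(V)}\gamma+W .
\end{equation}

Let ${\cal G}$ be any family of cells sampled by probe $m=(j,i)$ that satisfy $T_t(U)\le2^{-i}T$. Let $\sigma$ draw from $\rho_U$ independently on each $U\in{\cal G}$ and follow the main learner elsewhere. Its divergence from the prior of the probe is at most $1+\sum_{\cal G}c(U)$. Lemma~\ref{lem:ix} gives
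\begin{equation}
\label{eq:probe}
\Gamma_t^m\ge\sum_{U\in{\cal G}}\Big(R_t(U)-\frac{2c(U)}{2^i\gamma}\Big)-W,
\end{equation}
because $2(1+L)/\gamma+6ML\gamma KT\le W$. With ${\cal G}=\emptyset$ this shows $\Gamma_t^m\ge-W$. The increments of $\hat\Gamma_t$ are at most $M\le W$. So in the last round of the actual phase
\begin{equation}
\label{eq:credit}
-W\le\Gamma_t\le11W,\qquad\text{and}\quad\Gamma_t\ge8W\ \text{ if the phase is completed.}
\end{equation}

\emph{Step 2: large regret ends the phase.}
Suppose $\kappa(V)>4\lambda\beta$ and take ${\cal P}$ from Lemma~\ref{lem:partition}. We claim that, outside a further event of probability $Te^{-L}$, every $t$ with $\Gamma_t\le11W$ satisfies
\begin{equation}
\label{eq:detect}
R_t\le\max\Big\{\frac{64MLc_{\max}}\gamma,\ 48M^2W,\ 250\sqrt{M^3LKT\Phi}\Big\}.
\end{equation}
The main learner sees only the rounds in which it is selected, and the environment is fixed. The numbers $R_t(U)$ are therefore independent of the cells sampled by the probes. Fix $t$, condition on these numbers, and assume $R_t>64MLc_{\max}/\gamma$.

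Call $U\in{\cal P}$ good if
\[
R_t(U)\ge\frac{R_tT_t(U)}{4T}\qquad\text{and}\qquad R_t(U)\ge\frac{R_t\,c(U)}{4\Phi}.
\]
The other cells contribute at most $R_t/2$ to $R_t=\sum_{\cal P}R_t(U)$. For a good cell let $i(U)$ be the least $i\ge0$ with $2^i\gamma R_t(U)\ge4c(U)$. If $i(U)\ge1$, minimality gives
\begin{equation}
\label{eq:index}
2^{i(U)}<\frac{8c(U)}{\gamma R_t(U)}\le\min\Big\{\frac T{T_t(U)},\ \frac{32\Phi}{\gamma R_t}\Big\}.
\end{equation}
A good cell has been visited, so in all cases $i(U)\le\log_2T$ and $T_t(U)\le2^{-i(U)}T$.

Group the good cells by their depth $j$ and index $i$. Some group contributes at least $R_t/(2M)$. Let $Y$ be the sum of $R_t(U)$ over the cells of this group that are sampled by probe $(j,i)$. By \eqref{eq:probe}, $M\Gamma_t\ge Y/2-MW$. Thus $\Gamma_t\le11W$ implies $Y\le24MW$.

If $i=0$, all cells are sampled and $R_t\le2MY\le48M^2W$. If $i\ge1$, each summand is at most $8c_{\max}/(2^i\gamma)$ by \eqref{eq:index}. By \eqref{eq:chernoff} and \eqref{eq:index}, except with probability $e^{-L}$,
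\[
Y\ge2^{-i}\Big(\frac{R_t}{4M}-\frac{8Lc_{\max}}\gamma\Big)\ge\frac{2^{-i}R_t}{8M}\ge\frac{\gamma R_t^2}{256M\Phi}.
\]
Together with $Y\le24MW$ this gives $R_t^2\le61440M^3LKT\Phi$. A union bound over $t$ proves \eqref{eq:detect}.

\emph{Step 3: summing over phases.}
There are at most $T$ phases. With probability at least $1-\delta$, all the events above hold in every phase, and the total loss exceeds the sum of its conditional means by at most $\sqrt{TL/2}$. A completed phase has $9W\le MT$, so in fact there are $O(\ln(KT))$ phases.

Call a phase fast if $2\kappa(V)/\gamma\le W$, and slow otherwise. The slow phases come first, and each has $W^2<20MLKT\kappa(V)$. So in the slow phases and in the first fast phase
\[
W\le W^*:=\max\big\{10ML\eta KT,\ \sqrt{80MLKT\kappa(V)}\big\}=\tilde O\big(\eta KT+\sqrt{KT\cdot KL}\big).
\]
By \eqref{eq:main} and \eqref{eq:credit}, a fast phase has regret at most $3W$, and at most $-6W$ if it is completed. Since $W$ doubles, a completed fast phase pays for the next one. All fast phases together thus contribute at most $3W^*$.

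A slow phase contributes at most $R_t+W^*$. If $\kappa(V)\le4\lambda\beta$, bound $R_t$ by \eqref{eq:main}, using $\kappa(V)\le\min\{KL+1,4\lambda\beta\}$. Otherwise use \eqref{eq:detect}, in which $c_{\max}\le5\min\{KL,\lambda\beta\}$ by Lemma~\ref{lem:partition}. Since $\gamma\ge\eta$, both cases give \eqref{eq:upper}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:char}}

For part (i), apply Theorem~\ref{thm:upper} conditionally on the states and losses, with $\beta=\Lambda^4x$, $w=\Lambda^6x$, $\eta=\Lambda\sqrt{x/(KT)}$ and $\delta=1/T$. Bound the minimum in \eqref{eq:upper} by the geometric mean of its arguments.

Part (ii) takes four lemmas. We find a well-connected set, place a code on it, show that the code is hard to detect, and turn it into a bandit problem.

For $A\subseteq V$ let $\partial A$ be the set of vertices outside $A$ that have a neighbor in $A$. Put $\theta=3+\ln n$. An \emph{$(r,N)$-obstruction} is a connected component $V_0$ with sets $S,X\subseteq V_0$ such that $|S|=r+1$, $|X|=N$, and
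\begin{equation}
\label{eq:obstruction}
\min\{r,\ |X\cap(A\cup\partial A)|\}\le\theta\,|\partial A|
\qquad\text{for all nonempty }A\subseteq V_0\setminus S .
\end{equation}
The next proof combines the top-down construction of decompositions \citep{RS95} with covering and uncrossing \citep{ST04}.

\begin{lemma}
\label{lem:dual}
For integers $1\le r\le N$, every graph has an $(r,N)$-obstruction or an $(r+2,\,5N(1+\ln n))$-hierarchy.
\end{lemma}

\begin{proof}
We first record a form of the submodularity of $\vc$ \citep{ST16}:
\begin{equation}
\label{eq:uncross}
\vc(U\setminus U')+\vc(U'\setminus U)\le\vc(U)+\vc(U').
\end{equation}
Let $B,B'$ cover the edges leaving $U,U'$. Checking the three possible locations of the outer endpoint shows that $(B\cap B')\cup(B\setminus U')\cup(B'\cap U)$ covers the edges leaving $U\setminus U'$. Symmetrically, $(B\cap B')\cup(B'\setminus U)\cup(B\cap U')$ covers those leaving $U'\setminus U$. The two sizes sum to $|B|+|B'|$.

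Assume there is no obstruction. Separate the components by a binary tree, whose cells have boundary size one. Within a component $V_0$ we split cells recursively, maintaining $\vc(U)\le r+1$. If $\vc(U)\le r$ and $|U|\ge2$, split off one vertex. This preserves the invariant, and the two boundary sizes sum to at most $r+4\le5N$.

Now let $\vc(U)=r+1$, with minimum cover $S$. For $B\subseteq V_0$ with $1\le|B|\le r$, let $F_B$ be the set of $v\in U$ such that every path from $v$ to $S$ meets $B$, endpoints included. Then $\vc(F_B)\le|B|$. To see this, take an edge $uv$ with $u\in F_B$ and $u,v\notin B$. Both endpoints are separated from $S$ by $B$, so neither is in $S$. Hence the edge does not leave $U$, and $v\in F_B$.

Cover $U$ greedily. While the uncovered part $R$ is nonempty, choose $B$ with $|F_B\cap R|\ge|B||R|/N$. We show that such a $B$ exists. If it did not, taking $B=\{v\}$ with $v\in R$ would give $|R|>N$. A uniformly random $N$-element subset $X\subseteq R$ would then have $\E|X\cap F_B|<|B|$ for all $B$. Exponential moments for sampling without replacement are at most those for sampling with replacement \citep[Theorem 4]{Hoe63}, so
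\[
\Pr\big(|X\cap F_B|>\theta|B|\big)\le e^{(e-1-\theta)|B|}\le(3n)^{-|B|}.
\]
These probabilities sum to at most $1/2$. So some $X$ has $|X\cap F_B|\le\theta|B|$ for all $B$. For nonempty $A\subseteq V_0\setminus S$, the set $\partial A$ is nonempty and separates $A\cup\partial A$ from $S$. Taking $B=\partial A$ proves \eqref{eq:obstruction} when $|\partial A|\le r$, and the other case is trivial. This is an obstruction, contrary to our assumption.

The greedy cover therefore succeeds, and by the harmonic sum its sets satisfy $\sum|B|\le N(1+\ln n)$. Whenever two sets of the cover intersect, \eqref{eq:uncross} lets us remove the intersection from one of them without increasing its $\vc$. Repeating this and discarding empty sets gives a partition of $U$. Its parts have $\vc\le r$, so they are proper subsets of $U$. Their boundary sizes sum to at most $2N(1+\ln n)$. We make them the children of $U$.
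\end{proof}

Let $p$ be a prime. A linear code ${\cal C}\subseteq\F_p^X$ is \emph{$r$-wise independent} if every nonzero word of its dual ${\cal C}^\perp$ has more than $r$ nonzero entries. Equivalently, any $r$ coordinates of a uniform codeword are independent and uniform. Let ${\cal N}[v]$ consist of $v$ and its neighbors.

\begin{lemma}
\label{lem:code}
Let $(V_0,S,X)$ be an $(r,N)$-obstruction and let $k$ be the least integer with $p^k\ge3n2^D(np)^\theta$. There are $k\times k$ matrices $\mathbf M_{vu}$ over $\F_p$ such that the solutions $z\in(\F_p^k)^{V_0}$ of
\begin{equation}
\label{eq:system}
\sum_{u\in{\cal N}[v]}\mathbf M_{vu}z_u=0\qquad(v\in V_0\setminus S)
\end{equation}
form a space ${\cal Z}$ of dimension $k(r+1)$, and the code of first coordinates ${\cal C}=\{(z_s(1))_{s\in X}:z\in{\cal Z}\}$ is $r$-wise independent.
\end{lemma}

\begin{proof}
Draw the matrices independently and uniformly, and let $\mathbf M$ be the matrix of the whole system. Call a linear form short if it involves only the variables $z_s(1)$ with $s\in X$, and at most $r$ of them. The zero form is short. It suffices to show that, with positive probability, $y^\top\mathbf M$ is not short for any $y\ne0$. Then $\mathbf M$ has full row rank, and no nonzero short form vanishes on ${\cal Z}$.

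Let $A\subseteq V_0\setminus S$ be the set of nonzero blocks of $y$, and let $j=|\partial A|\ge1$. There are at most $p^{k|A|}$ vectors $y$ with a given $A$. The blocks of $y^\top\mathbf M$ are independent and uniform on $A\cup\partial A$, and zero elsewhere. By \eqref{eq:obstruction}, at most $(np)^{\theta j}$ short forms are supported there. So the expected number of offending $y$ with this $A$ is at most
\[
p^{k|A|}(np)^{\theta j}p^{-k(|A|+j)}=\big((np)^\theta p^{-k}\big)^j .
\]
The set $A$ is a union of components of $V_0\setminus\partial A$. Each such component is adjacent to $\partial A$, and a vertex is adjacent to at most $D$ of them, because a clique meets at most one. Hence at most $(n2^D)^j$ sets $A$ have $|\partial A|=j$. The total expectation is at most $\sum_{j\ge1}3^{-j}<1$.
\end{proof}

A learner can collect a little information about far more than $r$ states. The next lemma shows that a randomly shifted code withstands this too. Write $\Hel^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, and let $\mathsf u$ be the uniform distribution on $\F_p$. For a product distribution $\pi=\bigotimes_s\pi_s$ on $\F_p^X$ and a shift $g\in\F_p^X$, define
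\[
\Theta(\pi)=\sum_s\Hel^2(\pi_s,\mathsf u),
\qquad
\phi_\pi(g)=\frac{p^N}{|{\cal C}|}\sum_{f\in{\cal C}+g}\pi(f).
\]

\begin{lemma}
\label{lem:shift}
If ${\cal C}$ is $r$-wise independent and $g$ is uniform, then
\[
\E_g\big(1-\phi_\pi(g)\big)_+\le e^{-r/4}+\frac{320\,\Theta(\pi)\ln p}{r}.
\]
\end{lemma}

\begin{proof}
Let $\chi(\pi_s)\le p-1$ be the variance of the density $p\pi_s$ under $\mathsf u$, and put $\Psi(\pi)=\sum_s\ln(1+e\chi(\pi_s))$. The Fourier coefficients of $\phi_\pi$ agree with those of the product density $p^N\pi$ on ${\cal C}^\perp$ and vanish elsewhere. By Parseval's identity,
\[
\E_g(\phi_\pi(g)-1)^2\le\sum_{Y\subseteq X:\,|Y|>r}\ \prod_{s\in Y}\chi(\pi_s)\le e^{-r+\Psi(\pi)}.
\]
Treating the cases $\Psi\le r/2$ and $\Psi>r/2$ separately gives
\begin{equation}
\label{eq:psi}
\E_g(1-\phi_\pi(g))_+\le e^{-r/4}+2\Psi(\pi)/r .
\end{equation}
The left side is convex in $\pi$. It is therefore enough to write each $\pi_s$ as a mixture over which $\ln(1+e\chi)$ averages at most $160\,\varepsilon\ln p$, where $\varepsilon=\Hel^2(\pi_s,\mathsf u)$, and to apply \eqref{eq:psi} to the products of the components.

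If $\varepsilon>1/6$, keep $\pi_s$ as it is, since $\ln(1+e\chi)\le\ln(ep)\le6\varepsilon\ln(ep)$. Otherwise split $\pi_s$ into $\min\{\pi_s,4\mathsf u\}$ and the remainder. For $y\ge0$,
\[
(y-4)_+\le3(\sqrt y-1)^2,\qquad(\min\{y,4\}-1)^2\le9(\sqrt y-1)^2 .
\]
So the remainder has mass at most $3\varepsilon\le1/2$, and the first part, once normalized, has $\chi\le36\varepsilon$. In both cases the average is at most $(36e+6\ln(ep))\varepsilon\le160\,\varepsilon\ln p$.
\end{proof}

\begin{lemma}
\label{lem:lower}
There are absolute constants $C_0\ge1$ and $c_0\in(0,1/3]$ with the following property. Let $T\ge3Kn\ln T$ and $\zeta=C_0D^2\ln^2T$, and let $G$ have an $(r,N)$-obstruction with $800\le r\le N$. Then there is a model on $G$ with at most $e^\zeta$ labels such that every algorithm, in some i.i.d.\ environment, has expected regret
\begin{enumerate}
\item[(a)] at least $c_0\,r\sqrt{KT/N}/\ln K$ against a hypothesis of prior mass $1/2$, or
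\item[(b)] at least $c_0\sqrt{KTN}$ against a hypothesis of prior mass at least $e^{-2r\zeta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a prime $p$ with $K/2\le p\le K$, and identify $\F_p$ with the actions $0,\dots,p-1$. Take ${\cal Z}$ and ${\cal C}$ from Lemma~\ref{lem:code}. Put $m=2T/N\ge6K\ln T$ and $\Delta=\sqrt{p/(1200m)}\le1/4$.

\emph{The environments.}
For $f\in\F_p^X$, environment $f$ draws states uniformly from $X$. Action $0$ has the constant loss $\frac12-\frac78\Delta$. In state $s$, an action $a\ne0$ has a Bernoulli loss with mean $\frac12-\Delta\mathbf 1\{a=f(s)\}$. Thus $f(s)$ is the best action in state $s$.

If $f$ is uniform on $\F_p^X$, its posterior $\pi$ at the end of the game is a product distribution. It is determined by the numbers of zeros and ones observed for each pair in $X\times\F_p$. It therefore lies in a set of size at most $(T+1)^{2T}$ that does not depend on the algorithm. Let $J=\lceil1100\,T\ln(T+1)\rceil$. By Hoeffding's inequality and a union bound, there are shifts $g_1,\dots,g_J$ such that every $\pi$ in this set satisfies
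\begin{equation}
\label{eq:shifts}
\frac1J\sum_{j=1}^J\big(1-\phi_\pi(g_j)\big)_+\le\E_g\big(1-\phi_\pi(g)\big)_++\frac1{32}.
\end{equation}

\emph{The model.}
Partition the neighbors of each $v\in V_0\setminus S$ into cliques $C_{v,1},\dots,C_{v,D}$, some possibly empty. The label of a vertex $v$ is either a symbol $\bot$ or a tuple $(j,z_v,y_{v,1},\dots,y_{v,D})$, with $j\le J$ and the other entries in $\F_p^k$. We impose the following constraints.
\begin{itemize}
\item Vertices outside $V_0$ carry $\bot$. Adjacent vertices both carry $\bot$ or both carry the same $j$.
\item A tuple at $v\in S$ has $y_{v,i}=0$ for all $i$.
\item A tuple at $v\notin S$ has $y_{v,i}=\sum_{u\in C_{v,i}}\mathbf M_{vu}z_u$ for all $i$, and $\mathbf M_{vv}z_v+\sum_iy_{v,i}=0$.
\end{itemize}
Each constraint involves one clique. The solutions are the all-$\bot$ hypothesis $h^0$ and one hypothesis $h^{j,z}$ for each $j\le J$ and $z\in{\cal Z}$. Let $\mu$ give mass $1/2$ to $h^0$ and be uniform on the rest. This takes one further factor at a single vertex of $V_0$, so $\mu$ is graphical. A tuple at $s\in X$ plays $z_s(1)+g_j(s)\in\F_p$. All other labels play $0$.

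Since $k\ln p=O(D+\ln^2T)$, the number of labels is $1+Jp^{k(D+1)}\le e^\zeta$ for a suitable $C_0$. Moreover $1/\mu(h^{j,z})=2Jp^{k(r+1)}\le e^{2r\zeta}$.

\emph{The cost of exploring.}
Call a state sequence balanced if no state occurs more than $m$ times. A Chernoff bound shows that this fails with probability at most $Ne^{-T/(3N)}\le1/T$. Condition for now on a balanced sequence. Let $P$ and $\E$ refer to uniform $f$, with $P$ the law of the observed history. Let $P_{s,a}$ and $\E_{s,a}$ be conditioned in addition on $f(s)=a$.

For $a\ne0$ let $Z_{s,a}$ count the plays of $a$ in state $s$, and put $Z_{s,0}=0$. Let $Z_s=\sum_aZ_{s,a}\le m$, $Z=\sum_sZ_s$ and $\nu_s=\E_{s,0}Z_s$. The divergence of Bernoulli$(\frac12)$ from Bernoulli$(\frac12-\Delta)$ is at most $3\Delta^2$. The inequality $\Hel^2\le KL$, convexity and the chain rule give
\[
\varepsilon_s:=\frac1p\sum_{a\in\F_p}\Hel^2(P_{s,0},P_{s,a})\le\frac{3\Delta^2\nu_s}p=\frac{\nu_s}{400m},
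\qquad
\Hel^2(P_{s,0},P)\le\varepsilon_s .
\]
For $0\le Y\le m$, the triangle inequality in $L^2$ gives $|\sqrt{\E_QY}-\sqrt{\E_{Q'}Y}|\le\sqrt{m\,\Hel^2(Q,Q')}$. Apply this to $Z_s$ under $P$ and $P_{s,0}$. Apply it also to $Z_{s,f(s)}$ under the joint law of $f(s)$ and the history, and under $\mathsf u\otimes P_{s,0}$. We obtain
\[
\E Z_s\ge\Big(\frac{19}{20}\Big)^2\nu_s,
\qquad
\E Z_{s,f(s)}\le\Big(\frac1{\sqrt p}+\frac1{20}\Big)^2\nu_s\le\frac34\E Z_s .
\]
Hence the expected regret against $h^0$ is
\begin{equation}
\label{eq:null}
\Delta\sum_s\Big(\frac78\E Z_s-\E Z_{s,f(s)}\Big)\ge\frac\Delta8\,\E Z .
\end{equation}
By Bayes' rule and the triangle inequality for $\Hel$,
\begin{equation}
\label{eq:info}
\E\,\Theta(\pi)=\sum_s\frac1p\sum_{a\in\F_p}\Hel^2(P_{s,a},P)\le4\sum_s\varepsilon_s\le\frac{\E Z}{90m}.
\end{equation}

\emph{The cost of not exploring.}
Suppose that
\begin{equation}
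\label{eq:few}
\E Z\le\frac{mr}{200\ln p}.
\end{equation}
Let $P'$ be the law of the history when $f$ is the policy of a uniformly chosen $h^{j,z}$. By Bayes' rule its density with respect to $P$ is $\frac1J\sum_j\phi_\pi(g_j)$. Combining \eqref{eq:shifts}, Lemma~\ref{lem:shift}, \eqref{eq:info} and \eqref{eq:few}, the total variation distance between $P$ and $P'$ is
\[
\E\Big(1-\frac1J\sum_j\phi_\pi(g_j)\Big)_+\le\frac1{32}+e^{-r/4}+\frac{320}{90\cdot200}\le\frac18 .
\]
Since $r\le N$, \eqref{eq:few} also gives $\E Z\le T/64$. So $Z>T/8$ has probability at most $1/8$ under $P$ and at most $1/4$ under $P'$. The mean of $Z$ under $P'$ is thus at most $3T/8$.

Under this second distribution of environments each $f(s)$ is still uniform. On average, at least $T/2$ rounds have $f(s_t)\ne0$, and in at least $T/8$ of them the algorithm plays $0$. Each such round costs $\Delta/8$, and no action is better than $f(s_t)$. The expected regret against $f$ is therefore at least $\Delta T/64$.

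\emph{Averaging over the states.}
Balanced sequences have probability at least $2/3$. If those satisfying \eqref{eq:few} have probability at least $1/3$, then some $h^{j,z}$ causes expected regret at least $\Delta T/192$ in its own environment. As $\Delta T\ge\sqrt{KTN/4800}$, this is (b).

Otherwise the balanced sequences violating \eqref{eq:few} have probability at least $1/3$. By \eqref{eq:null}, every balanced sequence contributes nonnegative regret against $h^0$. The unbalanced ones contribute at least $-\Delta T\cdot(1/T)$ in total. So for some $f$ the expected regret against $h^0$ is at least
\[
\Delta\Big(\frac{mr}{4800\ln p}-1\Big)\ge\frac{\Delta mr}{9600\ln p},
\]
where we used $m\ge12\ln p$ and $r\ge800$. As $\Delta m\ge\sqrt{KT/(1200N)}$, this is (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}(ii)]
Put $C=3/c_0^2$, $t=\lceil2C\zeta\Lambda^2\rceil$, $r=\lceil t^2x\rceil$ and $N=tr$. Then $\max\{800,x\}\le r\le N$. Suppose that $G$ has an $(r,N)$-obstruction. Apply \eqref{eq:attain} to the model of Lemma~\ref{lem:lower}, with $\rho$ a point mass. Since $\ln^2K\le\zeta$, case (a) implies $r^2\le C\zeta\Lambda^2xN$, and hence $r\le t^2x/2$. Case (b) implies $N\le C\zeta\Lambda^2r\le tr/2$. Both are false.

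So there is no obstruction, and Lemma~\ref{lem:dual} gives an $(r+2,5N(1+\ln n))$-hierarchy. Finally $r=O(\zeta^2\Lambda^4x)$, $N=O(\zeta^3\Lambda^6x)$ and $n\le T$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:tw} and Corollary~\ref{cor:price}}

We use two results from graph theory.
\begin{itemize}
\item Let $\mathrm{mmw}(G)$ be the minimum of $\max_U\vc(U)$ over binary hierarchies. By K\H{o}nig's theorem this is the maximum matching width. Every graph with an edge satisfies $\mathrm{mmw}(G)\le\tw(G)+1\le3\,\mathrm{mmw}(G)$ \citep{Vat12}.
\item Every graph of treewidth $k\ge2$ has a topological minor of maximum degree at most three and treewidth $\Omega(k/\mathrm{polylog}\,k)$ \citep{CC15}. The corresponding subdivision is a subgraph with the same two properties.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:tw}]
By the first result, $G$ has a $(\tw(G)+2,2\tw(G)+4)$-hierarchy. Part (i) follows from Theorem~\ref{thm:char}(i) with $2\Lambda$ in place of $\Lambda$.

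For (ii) we may assume $\tw(G)\ge2$. Let $G'$ be the subgraph given by the second result, with all other vertices kept as isolated vertices. Every model on $G'$ is a model on $G$, so $(\Lambda,x)$ is attainable on $G'$. Theorem~\ref{thm:char}(ii) with $D=3$ gives a hierarchy of $G'$ with $w=\psi\Lambda^6x$. Make it binary by grouping siblings arbitrarily. Since $\vc$ is subadditive, all cells then have $\vc\le w$. Hence $\tw(G')\le3\psi\Lambda^6x$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
In any $(\beta,w)$-hierarchy, take the lowest cell with more than $n/2$ vertices. Its children and its complement partition $V$ into sets of size at most $n/2$. Their boundary sizes are at most $\beta$ each and at most $2w$ in total.

(a) Here $D=2$ and the treewidth is $k$. The hierarchy of depth one has parameters $(2,2n)$. Theorems~\ref{thm:tw}(i) and~\ref{thm:char}(i) give the two upper bounds. The graph is $k$-connected, so $\vc(U)\ge\min\{k,|U|\}$ whenever $|U|\le n/2$. The partition above then forces $\beta\ge k$ or $2w\ge n$. Apply Theorem~\ref{thm:char}(ii).

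(b) Here $D=2d$, and constants may depend on $d$. Split the grid into boxes with sides of order $s=n^{2/(3d-1)}$, and bisect each box repeatedly. This gives $\beta=O(s^{d-1})=O(\Lambda^4)$ and $w=O(n/s)=O(\Lambda^6)$ for $\Lambda=n^{(d-1)/(6d-2)}$.

Conversely, at least $|U|^{1-1/d}$ edges leave any set with $|U|\le n/2$ \citep{BL91}, so $b(U)\ge|U|^{1-1/d}/(2d)$. Every set of the partition above therefore has $|U|=O(\beta^{1/(d-1)}b(U))$. Summing gives $n=O(w\beta^{1/(d-1)})$. By Theorem~\ref{thm:char}(ii), an attainable pair $(\Lambda,1)$ has $n=\tilde O(\Lambda^{6+4/(d-1)})$.
\end{proof}

\end{document}
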